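# Global Convergence of Iterative Total Variation Schemes for the Identification of a Reaction Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bregman versions of the iterated Tikhonov, Levenberg-Marquardt and Landweber methods introduced by Bachmayr and Burger are known to converge when started near the solution. We prove that all three converge from every starting point for the identification of $q\in BV(\Omega)$ in $-\Delta u+qu=f$ from distributed $L^2$ data. We assume dimension at most three, $f\ge0$, positive boundary values, and constraints $0\le q\le M$ with $M$ arbitrary. The penalty is total variation plus a positive multiple of the squared $L^2$-norm. The step parameters lie in a fixed interval, and in the two linearized methods they are large enough to ensure descent.

With the discrepancy principle, the reconstructions converge strictly in $BV(\Omega)$. They attain the rates $\delta^{1/3}$ in $L^1$ and $\delta^{1/5}$ in $L^2$, which are of optimal order on balls of $BV(\Omega)$. No source or smallness condition is needed, although the tangential cone condition can fail at arbitrarily small residuals. The results follow from a theorem for operators that differ from their linearization by a regular pointwise multiplier.

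AMS Subject classification: 65J15, 65J20, 65J22, 65N21, 47J06

## 1 Introduction

Total variation penalties are a standard tool for reconstructing coefficients with jumps (cf. [ROF92]). Bregman iteration [OBG⁺05] uses such a penalty within an iterative regularization method, and for linear problems it converges regardless of where it is started. Bachmayr and Burger [BB09] extended the iteration to nonlinear problems in three ways, two of which require only convex minimizations.

In the nonlinear case the guarantees are much weaker. They rest on the tangential cone condition of [HNS95], which makes the Bregman distance to the solution decrease once this distance is small. The starting value must therefore be close to the unknown solution. For total variation this is a demanding hypothesis: the initial subgradient must already approximately encode the edges one is trying to find. The computations in [BB09] nevertheless succeed from constant starting values.

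In this paper we remove the closeness hypothesis for the model problem of the local theory, the identification of a reaction coefficient from distributed data. We assume a positive state, pointwise bounds on the coefficient, a quadratic term in the penalty, and step parameters in a fixed interval that ensures descent. Under these assumptions the three schemes minimize the nonconvex least-squares functional globally and are order optimal regularization methods. This cannot be obtained by verifying the cone condition on a larger set, since even its weak form can fail at arbitrarily small residuals (Section 4.2).

It is elementary that this problem has no spurious stationary points. The difficulty is the memory of the iteration. The subgradient accumulates all earlier gradients and can travel far while the iterate stands still, so a small decrease of the residual does not imply approximate stationarity. Our main step is the estimate
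$$\|F(x_t)-F(x_s)\|^2\le C\big(E(x_s)-E(x_{3t-2s})\big),\qquad s\le t,$$
where $E$ is the least-squares functional and $C$ is independent of $t-s$. We derive it from the locality of total variation, by induction over time scales.

The local theory was strengthened to convergence in norm and in Bregman distance in [JW13; JZ14; JY16]. Weaker cone conditions for gradient methods are studied in [Kin17], and the cone condition remains the basis of recent work on Bregman total variation methods [LHB26]. Other analyses replace it by Hölder stability [HQS12; IN26] or by range invariance [Kal22], of which our identity (7) is a special form. In finite dimensions, [BBE⁺21] gives convergence of linearized Bregman iterations to critical points under Kurdyka-Łojasiewicz and boundedness assumptions.

Global results are available for other methods, such as continuation for Tikhonov functionals under a small source condition [Ram03] and convexification by Carleman weights [KL21]. Closest in spirit is [FHH24], where convexity after a change of variables gives convergence of function values for projected gradient methods. Those methods have no accumulated subgradient. We are not aware of an earlier global result for the schemes of [BB09] on a coefficient problem that violates the cone condition.

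## 2 Iteration Schemes

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $H$ a real Hilbert space, $M>0$, and
$$\mathcal D=\{x\in L^2(\Omega):0\le x\le M\text{ a.e.}\}.$$
We consider $F(x)=y$ for $F\colon\mathcal D\to H$, with given data $y^\delta\in H$. The norm of $L^p(\Omega)$ is written $\|\cdot\|_p$, and $\|\cdot\|$ denotes the norm of $H$ or an operator norm. The penalty is
$$J(x)=\frac\kappa2\|x\|_2^2+\beta|x|_{BV(\Omega)}+\int_\Omega j(x)\quad(x\in\mathcal D),\qquad J=+\infty\text{ outside }\mathcal D, \tag{1}$$
where $\kappa>0$, $\beta\ge0$, and $j\colon[0,M]\to[0,\infty)$ is convex and continuous. The functional analysed in [BB09] corresponds to $\beta=1$, $j=0$.

For $\xi\in\partial J(x)\subset L^2(\Omega)$, the Bregman distance is
$$D_\xi(z)=J(z)-J(x)-\langle\xi,z-x\rangle\ \ge\ \frac\kappa2\|z-x\|_2^2 .$$
A *starting point* is any pair $(x_0,\xi_0)$ with $\xi_0\in\partial J(x_0)$. For $j=0$ one may take a constant $x_0\in[0,M]$ and $\xi_0=\kappa x_0$.

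We set $E(x)=\frac12\|F(x)-y^\delta\|^2$ and abbreviate
$$y_k=F(x_k),\quad r_k=y_k-y^\delta,\quad K_k=F'(x_k),\quad g_k=-K_k^*r_k,$$
$$E_k=E(x_k),\quad D_k=D_{\xi_k},\quad s_k=x_{k+1}-x_k .$$
The methods of [BB09] have the form
$$x_{k+1}\in\operatorname*{arg\,min}_{x\in\mathcal D}\{m_k(x)+\alpha_kD_k(x)\},\qquad \xi_{k+1}=\xi_k+\alpha_k^{-1}G_k . \tag{2}$$
The iterated variational, Levenberg-Marquardt-type and Landweber-type methods are given, in this order, by
$$m_k(x)=E(x),\qquad G_k=g_{k+1}, \tag{3a}$$
$$m_k(x)=\tfrac12\|r_k+K_k(x-x_k)\|^2,\qquad G_k=-K_k^*(r_k+K_ks_k), \tag{3b}$$
$$m_k(x)=E_k-\langle g_k,x-x_k\rangle,\qquad G_k=g_k . \tag{3c}$$
To treat them together, we write $k'=k+1$ for (3a) and $k'=k$ for (3b) and (3c).

If $\|y^\delta-F(\bar x)\|\le\delta$, the iteration is stopped by the discrepancy principle with some $\tau>1$,
$$k^*=\inf\{k:\|r_k\|\le\tau\delta\}. \tag{4}$$

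## 3 Convergence Analysis

The following conditions are verified for the reaction coefficient problem in Section 4. None of the constants has to be small.

**Assumptions 1.** There are operators $F'(x)\in\mathcal L(L^2(\Omega),H)$ and constants $L\ge1$, $0<\gamma\le1$ with the following properties. For all $x,z,v\in\mathcal D$, with $\rho=\|F(z)-F(x)\|$,
$$\|F'(x)\|\le L,\qquad\|F'(z)-F'(x)\|\le L\rho, \tag{5}$$
$$\|F'(v)(z-x)\|\le L\rho . \tag{6}$$
Moreover, there is $\varphi=\varphi(x,z)\in H^1(\Omega)$ with $-1\le\varphi\le L$ such that
$$F(z)-F(x)=F'(x)\big[(1+\varphi)(z-x)\big], \tag{7}$$
$$\|\varphi\|_2\le L\rho,\qquad\|\varphi\|_\infty+\|\nabla\varphi\|_2\le L\rho^\gamma,\qquad\|\nabla\varphi\|_2\le L\|z-x\|_2 . \tag{8}$$

By (5) and (7), $F$ and $F'$ are Lipschitz continuous on $\mathcal D$. By (7) and (8), $F'$ is the derivative of $F$ relative to $\mathcal D$.

The operator $F$ is also weakly sequentially continuous. Indeed, if $z_n\rightharpoonup x$, the functions $\varphi(x,z_n)$ are precompact in $L^2(\Omega)$. Hence $(1+\varphi(x,z_n))(z_n-x)\rightharpoonup0$, and (7) applies. Thus the minimizers in (2) exist, and their optimality condition is $\xi_{k+1}\in\partial J(x_{k+1})$.

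Fix $R\ge\sup_{x\in\mathcal D}\|F(x)-y^\delta\|$. Taylor's formula gives $C_0=C_0(L,R)$ such that the models (3b) and (3c) satisfy
$$|m_k(x)-E(x)|\le C_0\|x-x_k\|_2^2 . \tag{9}$$

**Assumptions 2.** We have $0<\underline\alpha\le\alpha_k\le\overline\alpha$. For (3b) and (3c), in addition $\underline\alpha\ge4C_0/\kappa$.

Both sets of assumptions are in force throughout this section. Unless stated otherwise, constants depend only on $\Omega,M,\kappa,\beta,L,\gamma,R,\underline\alpha,\overline\alpha$. In particular they do not depend on the starting point.

### 3.1 Monotonicity

We begin with the descent property (cf. [BB09, Section 3.1]). Let $\sigma_k=E_k-E_{k+1}$.

**Lemma 1.** *The residuals are nonincreasing, and for all $k$ and all $x,z\in\mathcal D$,*
$$\|s_k\|_2^2+D_k(x_{k+1})+\|G_k-g_{k'}\|_2^2\le C\sigma_k, \tag{10}$$
$$\|G_k\|_2\le LR,\qquad|\langle G_k,x-z\rangle|\le L\|r_k\|\,\|F(x)-F(z)\| . \tag{11}$$

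*Proof.* Comparison with $x_k$ in (2) gives
$$m_k(x_{k+1})+\alpha_kD_k(x_{k+1})\le E_k. \tag{12}$$
By (9) and Assumptions 2, $\sigma_k\ge\frac12\alpha_kD_k(x_{k+1})\ge\frac14\underline\alpha\kappa\|s_k\|_2^2$. Since $\|G_k-g_{k'}\|_2\le L^2\|s_k\|_2$, this proves (10).

In each method $G_k=-K_{k'}^*w$ with $\|w\|\le\|r_k\|$, where we use (12) for (3a) and (3b). Hence (11) follows from (5) and (6). □

Minimality in (2) is used only through (12) and $\xi_{k+1}\in\partial J(x_{k+1})$. For (3a), any stationary point satisfying (12) will therefore do.

For integers $0\le a<b$ we define
$$V(a,b)=\sum_{i=a}^b\|y_i-y_a\|^2,\qquad W(a,b)=(b-a)(E_a-E_b),$$
$$\operatorname{osc}(a,b)=\max_{a\le i,l\le b}\|y_i-y_l\|.$$
From (10) with the Cauchy-Schwarz inequality, and from (5), we obtain
$$\|x_i-x_l\|_2^2\le C\,W(a,b),\qquad\|g_i-g_l\|_2\le C\|y_i-y_l\|\qquad(a\le i,l\le b). \tag{13}$$

### 3.2 Basic Properties

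The three-point identity of [CT93] reads
$$D_{k+1}(z)-D_k(z)=\alpha_k^{-1}\langle G_k,x_{k+1}-z\rangle-D_k(x_{k+1}). \tag{14}$$
For $z\in\operatorname{dom}J$ let
$$\rho_i(z)=\|F(z)-y_i\|,\qquad N_i(z)=\big\langle g_i,\varphi(x_i,z)(z-x_i)\big\rangle .$$
The term $N_i$ carries the effect of the nonlinearity.

**Lemma 2.** *For $z\in\operatorname{dom}J$,*
$$\alpha_k\big(D_{k+1}(z)-D_k(z)\big)=E(z)-E_{k'}-\tfrac12\rho_{k'}(z)^2+N_{k'}(z)+\varepsilon_k(z),$$
*where $|\varepsilon_k(z)|\le C\sigma_k+\frac14\rho_{k'}(z)^2$.*

*Proof.* By (7),
$$\langle g_i,x_i-z\rangle=\langle r_i,F(z)-y_i\rangle+N_i(z)=E(z)-E_i-\tfrac12\rho_i(z)^2+N_i(z).$$
We use this with $i=k'$ in (14). The remaining terms are as follows.

In all methods there is $\alpha_kD_k(x_{k+1})\le C\sigma_k$. For (3b) and (3c) there is also $\langle g_k,s_k\rangle$, whose modulus is at most $\sigma_k+C_0\|s_k\|_2^2\le C\sigma_k$. For (3b) there is finally
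$$|\langle K_ks_k,K_k(x_{k+1}-z)\rangle|\le L^2\|s_k\|_2\big(\|s_k\|_2+\rho_k(z)\big)\le C\sigma_k+\tfrac14\rho_k(z)^2,$$
by (6) and (10). □

The next lemma expresses the locality of $J$. Its first part is a standard cut-and-paste inequality.

**Lemma 3.** *Let $x,z\in\operatorname{dom}J$ and $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$, and put $I=2\beta\int_\Omega|\nabla\psi||z-x|$. If $0\le\psi\le1$, then*
$$J\big(x+\psi(z-x)\big)+J\big(z-\psi(z-x)\big)\le J(x)+J(z)+I. \tag{15}$$
*For arbitrary $\psi$ and any two subgradients $\xi,\eta$ of $J$,*
$$|\langle\xi-\eta,\psi(z-x)\rangle|\le\|\psi\|_\infty\big(D_\xi(x)+D_\xi(z)+D_\eta(x)+D_\eta(z)\big)+I. \tag{16}$$

*Proof.* Let $0\le\psi\le1$, $v=x+\psi(z-x)$ and $\tilde v=z-\psi(z-x)$. Both functions lie in $\mathcal D$. For the integral terms in (1), inequality (15) holds pointwise by convexity.

For smooth $\psi$, the distributional gradient of $v$ is $(1-\psi)\nabla x+\psi\nabla z+(z-x)\nabla\psi$, and similarly for $\tilde v$. Adding the total variations gives (15). Approximation of $\psi$ in $H^1(\Omega)$ by smooth functions with values in $[0,1]$, together with lower semicontinuity, gives the general case.

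Since $D_\xi(v)\ge0$ and $D_\eta(\tilde v)\ge0$,
$$\langle\xi,v-x\rangle\le J(v)-J(x)+D_\xi(x),\qquad\langle\eta,\tilde v-z\rangle\le J(\tilde v)-J(z)+D_\eta(z).$$
Adding these and using (15) yields
$$\langle\xi-\eta,\psi(z-x)\rangle\le D_\xi(x)+D_\eta(z)+I .$$
For general $\psi\ne0$, apply this to $\psi^+/\|\psi\|_\infty$, and to $\psi^-/\|\psi\|_\infty$ with $\xi$ and $\eta$ interchanged. Adding the results, and repeating the argument for $-\psi$, gives (16). □

### 3.3 Control of Oscillations

We estimate $N_i$ over blocks of steps. On a block, $g_i$ can be replaced by an average that is a multiple of a difference of subgradients, so that Lemma 3 applies.

**Lemma 4.** *There is $\epsilon_1>0$ with the following property. If $\operatorname{osc}(a,b)\le\epsilon_1$, then for every $z\in\operatorname{dom}J$,*
$$\begin{aligned}D_b(z)-D_a(z)&+\sum_{k=a}^{b-1}\alpha_k^{-1}\Big(E_{k'}-E(z)+\tfrac18\rho_{k'}(z)^2\Big)\\&\le C\Big(V(a,b)+W(a,b)+\mu(z)\big(D_a(z)+D_b(z)\big)+\nu(z)\Big),\end{aligned}\tag{17}$$
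*where*
$$\mu(z)=\max_{a\le i\le b}\rho_i(z)^\gamma,\qquad\nu(z)=\max_{a\le i\le b}\|\nabla\varphi(x_i,z)\|_2\|z-x_i\|_2 .$$

*Proof.* Write $n=b-a$, $V=V(a,b)$, $W=W(a,b)$, and
$$\Gamma(z)=D_a(z)+D_b(z),\qquad\bar\Gamma=\frac1n\sum_{i=a}^b\Gamma(x_i),\qquad\bar G=\frac{\xi_b-\xi_a}{\sum_{k=a}^{b-1}\alpha_k^{-1}} .$$
The vector $\bar G$ is a convex combination of $G_a,\dots,G_{b-1}$ with weights at most $C/n$. By (10) and (13), $n\|\bar G-g_a\|_2^2\le C(V+W)$, and hence
$$\sum_{i=a}^b\|g_i-\bar G\|_2^2\le C(V+W).$$

Split $g_i=(g_i-\bar G)+\bar G$ in $N_i(z)$. For the first part use $\|\varphi(x_i,z)(z-x_i)\|_2\le ML\rho_i(z)$. For the second use (16) with $\xi_b$ and $\xi_a$. This gives
$$|N_i(z)|\le C\|g_i-\bar G\|_2\,\rho_i(z)+\frac Cn\Big(\mu(z)\big(\Gamma(z)+\Gamma(x_i)\big)+\nu(z)\Big).$$
By Young's inequality,
$$\sum_{k=a}^{b-1}\alpha_k^{-1}|N_{k'}(z)|\le\frac18\sum_{k=a}^{b-1}\alpha_k^{-1}\rho_{k'}(z)^2+C\Big(V+W+\mu(z)\big(\Gamma(z)+\bar\Gamma\big)+\nu(z)\Big). \tag{18}$$

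To bound $\bar\Gamma$, take $z=x_l$ with $a\le l\le b$. Then $\mu(x_l)\le\epsilon_1^\gamma$ and $|E_l-E_{k'}|\le E_a-E_b$. Also $\nu(x_l)\le CW$, by the last inequality in (8) and by (13). Since $D_l(x_l)=0$, Lemma 2 and (18) give
$$\Gamma(x_l)\le\sum_{k=a}^{b-1}|D_{k+1}(x_l)-D_k(x_l)|\le C\Big(V+W+\sum_{i=a}^b\|y_i-y_l\|^2+\epsilon_1^\gamma\big(\Gamma(x_l)+\bar\Gamma\big)\Big).$$
Sum over $l$, divide by $n$, and use $\sum_{i,l}\|y_i-y_l\|^2\le4(n+1)V$. We obtain $\bar\Gamma\le C(V+W)+C\epsilon_1^\gamma\bar\Gamma$. For small $\epsilon_1$ it follows that $\bar\Gamma\le C(V+W)$.

For general $z$ we have $\mu(z)\le(2R)^\gamma$. Summing Lemma 2 with weights $\alpha_k^{-1}$ and inserting (18) now proves (17). □

For $z=x_a$, the quantity $V$ appears on both sides of (17), with a large constant on the right. We gain a small factor by applying (17) on shorter blocks while keeping $z$ fixed.

**Lemma 5.** *There are $\epsilon_2\in(0,\epsilon_1]$ and $C_*$ such that $\operatorname{osc}(a,b)\le\epsilon_2$ implies*
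$$V(a,b)\le C_*W(a,b).$$

*Proof.* Let $n=b-a$, $V=V(a,b)$ and $W=W(a,b)$. For an integer $m$ with $2\le m<n$, choose $a=a_0<\dots<a_m=b$ with $a_l-a_{l-1}\le2n/m$. Put
$$S=\sum_{l=1}^mV(a_{l-1},a_l),\qquad P=\max_{0\le l\le m}D_{a_l}(x_a).$$
Apply Lemma 4 on each subinterval with $z=x_a$. There $\mu\le\epsilon_2^\gamma$, $\nu\le CW$ and $E(z)-E_{k'}\le E_a-E_b$.

Since $D_{a_0}(x_a)=0$, summation over the first $l$ subintervals bounds $D_{a_l}(x_a)$. Summation over all of them bounds $\sum_k\rho_{k'}(x_a)^2$. Moreover, by (10),
$$V\le3\sum_{k=a}^{b-1}\rho_{k'}(x_a)^2+CW .$$
Consequently
$$P+V\le C_1\big(S+mW+m\epsilon_2^\gamma P\big), \tag{19}$$
with $C_1\ge1$ independent of $m$, $n$ and $\epsilon_2$.

Fix $m=\lceil4C_1\rceil$, and then $\epsilon_2\le\epsilon_1$ with $C_1m\epsilon_2^\gamma\le1$. For $n\le m$, (13) gives $V\le CmW$. Choose $C_*\ge2C_1m$ large enough to cover this case.

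For $n>m$ we use induction on $n$. The induction hypothesis gives
$$S\le C_*\sum_{l=1}^m(a_l-a_{l-1})(E_{a_{l-1}}-E_{a_l})\le\frac{2C_*}mW .$$
Thus (19) yields $V\le\frac12C_*W+C_1mW\le C_*W$. □

We can now remove the restriction on the oscillation.

**Proposition 6.** *For all integers $0\le s\le t$,*
$$\|y_t-y_s\|^2\le C\,(E_s-E_{3t-2s}). \tag{20}$$

*Proof.* We may assume $y_t\neq y_s$. Let $0<\eta<\|y_t-y_s\|$ with $\eta\le\epsilon_2/6$. Call a pair $(a,b)$ admissible if $s\le a<b$ and $3b-2a\le3t-2s$. Among the admissible pairs with $\|y_b-y_a\|>\eta$, which include $(s,t)$, choose one with minimal $n=b-a$.

If $n=1$, then $\eta^2\le C\sigma_a$ by (10).

If $n\ge2$, every pair $a\le i<l\le b+n$ with $l-i\le n/2$ is admissible, because $3l-2i\le b+2n=3b-2a$. By minimality, $\|y_l-y_i\|\le\eta$ for these pairs. As $\lfloor n/2\rfloor\ge n/3$, it follows that $\operatorname{osc}(a,b+n)\le6\eta\le\epsilon_2$. Lemma 5 gives
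$$n\eta^2\le2\sum_{i=b}^{b+n}\big(\|y_i-y_a\|^2+\|y_i-y_b\|^2\big)\le2V(a,b+n)+2V(b,b+n)\le6C_*n(E_a-E_{b+n}).$$

In both cases $\eta^2\le C(E_s-E_{3t-2s})$. Since $\|y_t-y_s\|\le2R$, we may take $\eta=\min\{\frac12,\frac{\epsilon_2}{12R}\}\|y_t-y_s\|$. □

### 3.4 Convergence of the Residuals

Our first global result holds for arbitrary data, attainable or not.

**Theorem 7.** *Under Assumptions 1 and 2, for each of the three methods and every starting point, $F(x_k)$ converges in $H$ and $E_k\to\min_{\mathcal D}E$.*

*More precisely, given $B,\epsilon>0$, there is $k_0$, depending only on $B$, $\epsilon$ and the constants fixed above, such that $E_{k_0}\le E(z)+\epsilon$ whenever $J(z)+\|\xi_0\|_2\le B$.*

*Proof.* By (20), $(y_k)$ is a Cauchy sequence. Since $\operatorname{dom}J$ is dense in $\mathcal D$, it remains to prove the last assertion.

Suppose that $a\ge1$ and $E_a>E(z)+\epsilon$. Put
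$$\psi=\frac{1+\varphi(x_a,z)}{1+L}\in[0,1],\qquad v=x_a+\psi(z-x_a).$$
By (7),
$$\langle g_a,v-x_a\rangle=-\frac{\langle r_a,F(z)-y_a\rangle}{1+L}\ge\frac{E_a-E(z)}{1+L}\ge\frac\epsilon{1+L}.$$
From (15) and $J\ge0$ we get $J(v)\le J(x_a)+J(z)+C$. From (11) we get $\|\xi_a\|_2\le B+Ca$. Hence $D_a(v)\le C(1+B)a$.

Let $m\ge2$ be an integer and $\sigma=E_a-E_{3ma}$. By (20), $\|y_i-y_a\|\le C\sqrt\sigma$ for $a\le i\le ma$. Using (10), (11) and (13), we find for $a\le k<ma$
$$\begin{aligned}\langle G_k,x_{k+1}-v\rangle&=\langle G_k,x_{k+1}-x_a\rangle+\langle G_k-g_a,x_a-v\rangle-\langle g_a,v-x_a\rangle\\&\le C\sqrt\sigma-\frac\epsilon{1+L}.\end{aligned}$$
If $\sigma\le c\epsilon^2$ with a small constant $c>0$, then (14) implies
$$0\le D_{ma}(v)\le C(1+B)a-\frac{(m-1)a\,\epsilon}{2(1+L)\overline\alpha}.$$
Fix $m$, independently of $a$, so large that this is impossible.

We have shown that $E_a>E(z)+\epsilon$ implies $E_a-E_{3ma}>c\epsilon^2$. Along the indices $a=(3m)^i$ this can happen at most $R^2/(2c\epsilon^2)$ times, which gives $k_0$. □

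### 3.5 Convergence of the Iterates

Now let $F$ be injective and $\bar x\in\operatorname{dom}J$, and fix a starting point and $\tau>1$. We consider all data with $\|y^\delta-F(\bar x)\|\le\delta$, $0\le\delta\le1$, and take $R=1+\operatorname{diam}F(\mathcal D)$. Constants may now also depend on $\tau$ and on a bound for $J(\bar x)+\|\xi_0\|_2$, but not on $\delta$ or $y^\delta$.

Write $\rho_k=\rho_k(\bar x)$ and $\Theta(x)=J(\bar x)-J(x)+\langle\xi_0,x-\bar x\rangle$. Expanding the subgradient as in [OBG⁺05; BB09] and using (11), we have
$$|D_k(\bar x)-\Theta(x_k)|=|\langle\xi_k-\xi_0,x_k-\bar x\rangle|\le C\rho_k\sum_{i<k}\|r_i\| . \tag{21}$$
By weak continuity and injectivity, $F(z_n)\to F(\bar x)$ implies $z_n\rightharpoonup\bar x$. Since $J$ is weakly lower semicontinuous,
$$\omega(\rho):=\sup\{\Theta(x):x\in\mathcal D,\ \|F(x)-F(\bar x)\|\le\rho\}\to0\qquad(\rho\to0). \tag{22}$$

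The local theory derives square summability of the residuals from the cone condition. We obtain it from a Lyapunov function on blocks of geometrically growing length.

**Lemma 8.** *We have $\sum_{k<k^*}\|r_k\|^2\le C$. Moreover, for every $\eta>0$ there is $k_1$, independent of $\delta$ and $y^\delta$, such that $\sum_{k_1\le k<k^*}\|r_k\|^2\le\eta$.*

*Proof.* Let $e_k=E_k-E(\bar x)$, and abbreviate $D_k=D_k(\bar x)$ in this proof. For $k<k^*$,
$$\tfrac12(1-\tau^{-2})\|r_k\|^2\le e_k\le\tfrac12\|r_k\|^2,\qquad\rho_k\le2\|r_k\| . \tag{23}$$
Suppose $a<b<k^*$ and $\operatorname{osc}(a,b)\le\epsilon_2$. By (8) and (23), $\mu(\bar x)+\nu(\bar x)\le Ce_a^{\gamma/2}$. With $n=b-a$, Lemmas 4 and 5 therefore give
$$D_b-D_a+\frac n{\overline\alpha}e_b\le C_2n(e_a-e_b)+C_2e_a^{\gamma/2}(1+D_a+D_b). \tag{24}$$

Let $\theta=\min\{1,(4C_2\overline\alpha)^{-1}\}$. By Theorem 7 and (23) we can fix $k_0$ such that either $k^*\le k_0$, or
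$$2\|r_{k_0}\|\le\epsilon_2\quad\text{and}\quad C_2e_{k_0}^{\gamma/2}\le\theta/8.$$
In the first case there is nothing to prove, as we shall take $k_1\ge k_0$. In the second, (24) holds whenever $k_0\le a<b<k^*$. Define
$$a_0=k_0,\quad n_0=\lceil1/\theta\rceil,\quad a_{l+1}=a_l+n_l,\quad n_{l+1}=\lceil(1+\theta)n_l\rceil .$$
Then $(1+\theta)n_l\le n_{l+1}\le(1+2\theta)n_l$ and $a_l\le Cn_l$. For those $l$ with $a_l<k^*$, put
$$w_l=n_le_{a_l},\qquad\Lambda_l=1+D_{a_l}+C_2w_l,\qquad\mu_l=C_2e_{a_l}^{\gamma/2}\le\theta/8 .$$
If $a_{l+1}<k^*$, then (24) and the choice of $\theta$ give
$$\Lambda_{l+1}+\frac{w_{l+1}}{6\overline\alpha}\le\Lambda_l+\mu_l(\Lambda_l+\Lambda_{l+1}). \tag{25}$$

We use (25) twice. First, it implies $\Lambda_{l+1}\le(1+4\mu_l)\Lambda_l\le(1+\theta/2)\Lambda_l$. Since $D_{k_0}\le J(\bar x)+C\|\xi_{k_0}\|_2$, we have $\Lambda_0\le C$. Hence
$$e_{a_l}\le\frac{\Lambda_l}{C_2n_l}\le C\Big(\frac{1+\theta/2}{1+\theta}\Big)^l .$$
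Thus $\mu_l\le C\lambda^l$ for a fixed $\lambda<1$. The product of the factors $1+4\mu_l$ is bounded, and so $\Lambda_l\le C$.

Second, we sum (25) from $l$ onwards and use $1\le\Lambda_i\le C$. With (23) and the monotonicity of the residuals,
$$\sum_{a_l\le k<k^*}\|r_k\|^2\le C\sum_{i\ge l,\ a_i<k^*}w_i\le C\big(D_{a_l}+w_l+\lambda^l\big). \tag{26}$$
For $l=0$ this proves the first assertion and shows $\sum_iw_i\le C$.

Now let $m\ge1$. If $a_{2m}<k^*$, there is $l$ with $m<l\le2m$ and $w_l\le C/m$. Then $\rho_{a_l}\sqrt{a_l}\le C/\sqrt m$. By (21), the Cauchy-Schwarz inequality and the first assertion,
$$D_{a_l}\le\omega(C/\sqrt m)+C/\sqrt m .$$
By (22) and (26), the sum over $a_{2m}\le k<k^*$ is at most $\eta$ once $m$ is large, uniformly in the data. If $a_{2m}\ge k^*$, this sum is empty. We take $k_1=a_{2m}$. □

We arrive at the global regularization theorem.

**Theorem 9.** *Let Assumptions 1 and 2 hold with $R=1+\operatorname{diam}F(\mathcal D)$. Let $F$ be injective, $\bar x\in\operatorname{dom}J$ and $\tau>1$. Then each of the three methods has the following properties, for every starting point.*

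*(i) For $0<\delta\le1$ and $\|y^\delta-F(\bar x)\|\le\delta$, we have $k^*\le C\delta^{-2}$ and $J(x_{k^*})\le C$.*

*(ii) As $\delta\to0$, uniformly over such data,*
$$D_{k^*}(\bar x)\to0,\qquad\|x_{k^*}-\bar x\|_2\to0,\qquad J(x_{k^*})\to J(\bar x).$$
*If $\beta>0$, then also $|x_{k^*}|_{BV(\Omega)}\to|\bar x|_{BV(\Omega)}$.*

*(iii) For exact data, the same limits hold for $x_k$ as $k\to\infty$.*

*Proof.* Lemma 8 gives $k^*\tau^2\delta^2\le C$. For finite $k\le k^*$ and $i<k$ we have $\rho_k\le\|r_k\|+\delta\le2\|r_i\|$. The right-hand side of (21) is therefore bounded. Since $D_k(\bar x)\ge0$, this bounds $J(x_k)$ and proves (i).

With $\eta$ and $k_1$ from Lemma 8,
$$\rho_k\sum_{i<k}\|r_i\|\le k_1R\rho_k+2\eta .$$
In case (ii), $\rho_{k^*}\le(1+\tau)\delta\to0$. In case (iii) with $k^*=\infty$, $\rho_k\to0$ by Lemma 8. As $\eta$ is arbitrary, the right-hand side of (21) tends to zero in both cases.

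Since $D_k(\bar x)\ge0$ and $\Theta(x_k)\le\omega(\rho_k)$, both $D_k(\bar x)$ and $\Theta(x_k)$ tend to zero. This gives convergence in $L^2(\Omega)$ and then convergence of $J$. The integral terms in (1) are continuous on $\mathcal D$, so the total variations converge if $\beta>0$.

Finally, if $\delta=0$ and $k^*<\infty$, then $x_{k^*}=\bar x$, and by (10) the iterates are constant from then on. □

## 4 Application to Parameter Identification

### 4.1 Identification of a Reaction Coefficient

Let $d\le3$ and let $\Omega$ be bounded and either convex or of class $C^{1,1}$. Let $f\in L^2(\Omega)$ with $f\ge0$, and let $u_D\in H^2(\Omega)$ satisfy $u_D\ge c_0>0$ on $\partial\Omega$. For $q\in\mathcal D$, let $u_q$ solve
$$-\Delta u+qu=f\ \text{ in }\Omega,\qquad u=u_D\ \text{ on }\partial\Omega. \tag{27}$$
We take $H=L^2(\Omega)$ and $F(q)=u_q$, as in [HNS95; BB09].

**Lemma 10.** *For every $M>0$, the operator $F$ is injective and satisfies Assumptions 1 with $\gamma=1/8$.*

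*Proof.* All bounds below are uniform over $\mathcal D$. Let $Z=H^2(\Omega)\cap H^1_0(\Omega)$. The operators $A_q=-\Delta+q\colon Z\to L^2(\Omega)$ and their inverses are bounded (cf. [Gri85]), so $u_q$ is bounded in $H^2(\Omega)$.

Let $t$ denote the first coordinate in $\mathbb R^d$. The function $c_0\exp(\sqrt M(t-\max_{\overline\Omega}t))$ is a subsolution of (27), so $u_q\ge c>0$. Since $d\le3$, the space $H^2(\Omega)$ is an algebra embedded in $L^\infty(\Omega)$, and $1/u_q$ is bounded in $H^2(\Omega)$.

Let $\|h\|_*=\sup\{\int_\Omega hw:w\in Z,\ \|w\|_{H^2}\le1\}$. Multiplication by $u_q^{\pm1}$ is bounded on $Z$. By duality,
$$\|A_p^{-1}(u_qh)\|_2\simeq\|h\|_*\qquad(p,q\in\mathcal D). \tag{28}$$
Set $F'(q)h=-A_q^{-1}(u_qh)$. Subtracting the equations for $p$ and $q$ gives
$$u_p-u_q=-A_q^{-1}\big(u_p(p-q)\big). \tag{29}$$
This is (7) with $\varphi=(u_p-u_q)/u_q>-1$. With $\rho=\|u_p-u_q\|_2$, (28) and (29) show that
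$$\rho\simeq\|p-q\|_*\simeq\|F'(v)(p-q)\|_2\qquad(v\in\mathcal D). \tag{30}$$
This proves (6) and injectivity.

Next, $\|\varphi\|_2\le C\rho$ and $\|\varphi\|_{H^2}\le C\|p-q\|_2\le C$. Interpolation gives $\|\varphi\|_{H^{7/4}}\le C\rho^{1/8}$. As $H^{7/4}(\Omega)$ embeds in $L^\infty(\Omega)\cap H^1(\Omega)$, (8) follows.

The first bound in (5) is clear. For $h_1,h_2\in L^2(\Omega)$,
$$\big|\langle(A_q^{-1}-A_p^{-1})h_1,h_2\rangle\big|=\Big|\int_\Omega(p-q)(A_p^{-1}h_1)(A_q^{-1}h_2)\Big|\le C\rho\|h_1\|_2\|h_2\|_2, \tag{31}$$
by the algebra property and (30). Furthermore,
$$\|A_p^{-1}((u_p-u_q)h)\|_2\le C\|(u_p-u_q)h\|_1\le C\rho\|h\|_2 .$$
Together these give the second bound in (5). □

**Theorem 11.** *Consider problem (27) under the hypotheses above, with any $M>0$, the penalty (1) with $\kappa,\beta>0$, and parameters satisfying Assumptions 2. Then Theorems 7 and 9 apply to all three methods, every starting point, every $\bar q\in\mathcal D\cap BV(\Omega)$ and every $\tau>1$. For $0<\delta\le1$, the stopped iterate $q_{k^*}$ satisfies*
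$$\|q_{k^*}-\bar q\|_1\le C\delta^{1/3},\qquad\|q_{k^*}-\bar q\|_2\le C\delta^{1/5}. \tag{32}$$
*For a fixed starting point and any $B>0$, the constant is uniform over $\{\bar q\in\mathcal D:|\bar q|_{BV(\Omega)}\le B\}$. No reconstruction method has a better worst-case order on this set.*

*Proof.* The first assertion follows from Lemma 10.

Let $h=q_{k^*}-\bar q$, extended by zero. Then $|h|\le M$, and $|h|_{BV(\mathbb R^d)}\le C$ by Theorem 9(i). By (30), $\|h\|_*\le C\delta$. Let $h_\epsilon$ be a mollification at scale $\epsilon\le1$, and let $\Omega_\epsilon$ consist of the points of $\Omega$ at distance more than $\epsilon$ from the boundary. Then
$$\|h-h_\epsilon\|_1+|\Omega\setminus\Omega_\epsilon|\le C\epsilon,\qquad\|h_\epsilon\|_{L^2(\Omega_\epsilon)}\le C\epsilon^{-2}\|h\|_* .$$
The second inequality follows by duality, since mollification maps $L^2(\Omega_\epsilon)$ into $Z$ with norm at most $C\epsilon^{-2}$. Hence $\|h\|_p\le C(\epsilon^{1/p}+\delta\epsilon^{-2})$ for $p=1,2$. The choice $\epsilon=\delta^{p/(2p+1)}$ gives (32).

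For the lower bounds, assume $0\in\Omega$ and take $\zeta\in C_c^\infty(\Omega)$ equal to one near $0$. Let $h=c\,\zeta\,\vartheta''(t/\epsilon)$, where $t$ is again the first coordinate. Two integrations by parts give $\|h\|_*\le C\epsilon^2\|\vartheta(t/\epsilon)\|_2$. We make two choices of $\vartheta$:

- For $\vartheta=\epsilon\sin$, we get $\|h\|_*\le C\epsilon^3$ and $\|h\|_1\simeq\epsilon$.
- For a fixed nonzero $\vartheta\in C_c^\infty(\mathbb R)$, we get $\|h\|_*\le C\epsilon^{5/2}$ and $\|h\|_2\simeq\epsilon^{1/2}$.

In both cases $M/2\pm h$ belong to the given set if $c$ is small. By (30), they are compatible with the same data when $\epsilon$ is a small multiple of $\delta^{1/3}$, respectively $\delta^{2/5}$. Every method then has error at least $\|h\|_1$, respectively $\|h\|_2$, for one of the two. □

### 4.2 Failure of the Cone Condition

The cone condition $\|F(\bar q)-F(q)-F'(q)(\bar q-q)\|\le\eta\|F(\bar q)-F(q)\|$ with any $\eta\le1$ implies
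$$\big\langle F'(q)(q-\bar q),F(q)-F(\bar q)\big\rangle\ge0. \tag{33}$$
This inequality says that the negative gradient does not point away from the solution. It is the source of monotonicity of the error in the local theory. In our setting it can fail however small the residual is.

**Proposition 12.** *Let $d\in\{2,3\}$ and $f=u_D=\bar q=1$. If $M$ is large enough, there are smooth $q_\epsilon\in\mathcal D$ that violate (33) and satisfy $F(q_\epsilon)\to F(\bar q)$ as $\epsilon\to0$.*

*Proof.* Here $u_{\bar q}=1$. Fix a nonzero $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$.

Let $\Phi$ be the $\mathbb Z^d$-periodic function of mean zero for which $\Delta\Phi+1$ is a periodized nonnegative mollifier of unit mass. Let $m_0$ and $m_1$ be the means of $\Phi^2$ and $|\nabla\Phi|^2$. As the mollifier concentrates, Fourier expansion shows that $m_0$ stays bounded, because $d\le3$, and that $m_1\to\infty$, because $d\ge2$.

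Put
$$r=\epsilon^2\zeta\big(\tfrac12\Phi(\cdot/\epsilon)-1\big),\qquad q_\epsilon=\frac{1+\Delta r}{1+r}.$$
Then $h=q_\epsilon-1=\frac12\zeta\,(\Delta\Phi)(\cdot/\epsilon)+O(\epsilon)$ uniformly. If $M\ge2+\|\Delta\Phi\|_\infty$ and $\epsilon$ is small, it follows that $q_\epsilon\in\mathcal D$ and $F(q_\epsilon)=1+r$.

By (29), $F'(q_\epsilon)h=r-A_{q_\epsilon}^{-1}(hr)$. The left-hand side of (33) thus equals $\|r\|_2^2-\langle A_{q_\epsilon}^{-1}r,hr\rangle$. As $\epsilon\to0$,
$$\epsilon^{-2}r\rightharpoonup-\zeta,\qquad\epsilon^{-2}hr\rightharpoonup-\tfrac14m_1\zeta^2\qquad\text{in }L^2(\Omega).$$
By (31) and the compactness of $A_1^{-1}$, we have $\epsilon^{-2}A_{q_\epsilon}^{-1}r\to-A_1^{-1}\zeta$ strongly. After division by $\epsilon^4$, the left-hand side of (33) therefore tends to
$$\big(1+\tfrac14m_0\big)\|\zeta\|_2^2-\tfrac14m_1\langle A_1^{-1}\zeta,\zeta^2\rangle .$$
Since $A_1^{-1}\zeta>0$ in $\Omega$, this is negative when $m_1$ is large. □

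### 4.3 Absorbed Energy Data

Theorems 7 and 9 also apply to the data $\tilde F(q)=qu_q\in L^2(\Omega)$ for problem (27). Such data arise in quantitative photoacoustics with known constant diffusion.

Indeed, $\tilde F(q)=f+\Delta u_q$, so (7) holds with $\tilde F'(q)=\Delta F'(q)$ and the same $\varphi$. By (29), $\|\tilde F(p)-\tilde F(q)\|_2\simeq\|p-q\|_2$. This gives injectivity, (6) and (8). Finally, (5) follows from
$$\|u_p-u_q\|_\infty+\|A_p^{-1}-A_q^{-1}\|_{L^2\to Z}\le C\|p-q\|_2 .$$

## 5 Conclusions

For the reaction coefficient problem with a positive state and pointwise constraints, the three schemes of [BB09] need no good initial guess. With parameters as in Assumptions 2 they minimize the least-squares functional globally, and with the discrepancy principle they reach the optimal order on balls of $BV(\Omega)$. For the Landweber-type method, each step requires only two linear elliptic solves and one convex denoising problem.

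The proof replaces monotonicity of the error by the estimate (20), which combines the multiplier identity (7) with the locality of the penalty. The resulting bound on the length of the initial phase is independent of the noise level, but we make no claim that it is of practical size.

The argument uses $\kappa>0$ to control the gradient term in Lemma 3, and it uses distributed data to control the multiplier. It does not cover pure total variation, boundary measurements, or the diffusion coefficient problem also considered in [BB09].
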